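# Attainable wall pressures in shape design for the incompressible Navier–Stokes equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask which pressure distributions can be produced on a no-slip body by changing its shape. The flow is steady and fills a smooth container, the wall moves along a fixed transversal field, and the skin friction is assumed to be a Morse–Smale vector field. In three dimensions, the smooth pressures attained in this way form a meagre and shy set, even if finitely many flow parameters are adjusted as well. Near a nondegenerate flow, and in Sobolev spaces of high order, we determine where the pressure can be prescribed. Small changes can be realized near a compact part of the wall, up to finitely many correction functions and with a linear bound in the same norm, if and only if that part contains no saddle and no entire non-closed skin-friction line. In two dimensions, under the same local assumptions, the problem on the whole wall reduces to finitely many equations. They outnumber the unknowns by exactly the number of separation and attachment points.

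**Keywords:** shape optimization, inverse design, Navier–Stokes, Lighthill constraints, skin-friction lines.

## 1. Introduction

Finding a body with a given surface pressure is one of the oldest problems of aerodynamic design. For plane potential flow, Lighthill (1945) showed that the target has to satisfy three integral constraints. Compressible analogues were studied by Volpe and Melnik (1986), who put adjustable parameters into the target, and by Daripa (1991). Wing design methods enforce a closure condition in each spanwise section (Takanashi, 1985). Since a target need not be attainable, Jameson (1988) proposed to minimize the mismatch instead, and Arian and Ta'asan (1996) computed the symbol of the resulting Hessian for inviscid flow. For viscous flow there are numerical inverse methods, for example Ferlauto and Marsilio (2006). We know of no theorem that says what replaces Lighthill's constraints for the Navier–Stokes equations, in either dimension.

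Schmidt and Schulz (2010) name pressure matching among the motivations for their shape derivative of general surface objectives. Their adjoint calculus, however, requires a compatibility between the pressure and shear dependence of the objective, and the squared pressure mismatch violates it. The adjoint can be repaired (Arian and Salas, 1999). We show that the design problem itself has an obstruction, and we identify it.

The starting point is that the shape derivative of the wall pressure is a derivative along the skin-friction lines, plus a nonlocal operator of order zero. Roughly speaking, the target prescribes the slope of the wall along each line. A smooth wall is then determined once from the attachment end of the line and once from the separation end, and the two answers must agree. For Morse–Smale skin friction we turn this picture into three results on the nonlinear problem.

* **In the plane**, near a nondegenerate flow with $N$ separation and attachment points, the design problem is equivalent to $m+N$ equations in $m$ unknowns. Here $m<\infty$ is the dimension of the kernel of the linearization (Theorem 2).
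* **In space, almost no smooth target is attained** by a smooth flow with Morse–Smale skin friction. This holds globally in the class of shapes considered, at all Reynolds numbers, with any finite number of free flow parameters and without nondegeneracy (Theorem 3).
* **In space, a geometric criterion decides where the pressure can be prescribed.** Near a nondegenerate flow, this is possible around a compact set $E$ exactly when $E$ contains no saddle and no entire non-closed skin-friction line. Solvability is understood up to finitely many correction functions, with a linear bound and no loss of derivatives (Theorem 4).

The local results hold in Sobolev spaces of sufficiently high even order.

Several techniques are borrowed. Estimates above a regularity threshold at sources and sinks are familiar from Dyatlov and Zworski (2016). The cotangent dynamics of Morse–Smale fields was studied by Dang and Rivière (2017) and used for transport equations by Rivière and Rotolo (2025). Its relation to transversality goes back to Mañé (1977). Our use of defect measures follows Lebeau (1996), and the criterion of Theorem 4 resembles the control condition of Bardos, Lebeau and Rauch (1992). We differentiate reparameterization invariance as in Ebin and Marsden (1970), and we replace Nash–Moser iteration by a fixed point argument in the spirit of Hörmander (1990).

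Section 2 formulates the problem and Section 3 collects the tools. Section 4 computes the shape derivative. The solvability theorems are proved in Section 5, and Section 6 applies them to a sphere and to least-squares design.

## 2. The design problem

Let $d\in\{2,3\}$ and let $D\subset\mathbb R^d$ be a smooth bounded domain. Let $\Gamma$ be a smooth closed connected hypersurface that bounds a body with closure in $D$. Fix a smooth field $\nu:\Gamma\to\mathbb R^d$ transversal to $\Gamma$. The designs are the walls
$$\Gamma_h=e_h(\Gamma),\qquad e_h(x)=x+h(x)\nu(x).$$
We call $h$ *admissible* if $e_h$ is an embedding, $\Gamma_h$ bounds a body with closure in $D$, and $\nu(x)$ is transversal to $\Gamma_h$ at $e_h(x)$. For example, the unit sphere with $\nu(x)=x$ gives the radial graphs.

In the region $\Omega_h$ between $\Gamma_h$ and $\partial D$, the flow satisfies
$$
\begin{aligned}
&-\mu\Delta u+\rho(u\cdot\nabla)u+\nabla p=0,\qquad \operatorname{div}u=0\quad\text{in }\Omega_h,\\
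&u=0\ \text{ on }\Gamma_h,\qquad u=u_+\ \text{ on }\partial D,\qquad \frac1{|\partial D|}\int_{\partial D}p\,dS=p_+ .
\end{aligned}\tag{1}
$$
Here $\mu>0$, $\rho\ge0$, and $u_+$ is smooth with zero total flux. The data $(\mu,\rho,u_+,p_+)$ may depend smoothly on a parameter $a$ in an open subset of $\mathbb R^\ell$. Given a target $p_*:\Gamma\to\mathbb R$, the design problem is
$$p\circ e_h=p_* .\tag{2}$$

The unit normal $n$ points into the fluid. The *skin friction* $\tau=\mu\,\partial_nu$ is tangent to the wall, because $u=0$ there and $\operatorname{div}u=0$.

**Definition 1 (Nondegenerate flow).** A solution of (1) is *nondegenerate* if the linearized system
$$
\begin{aligned}
&-\mu\Delta u'+\rho\big((u\cdot\nabla)u'+(u'\cdot\nabla)u\big)+\nabla p'=0,\qquad\operatorname{div}u'=0,\\
&u'=0\ \text{ on }\partial D,\qquad\int_{\partial D}p'\,dS=0
\end{aligned}\tag{3}
$$
has only the trivial solution with $u'=0$ on the wall.

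**Definition 2 (Morse–Smale skin friction, free set).** For $d=2$, the field $\tau$ is *Morse–Smale* if its zeros are simple. Their number is denoted by $N$. For $d=3$, it is Morse–Smale if:

* it has finitely many zeros and periodic orbits, all hyperbolic;
* every orbit tends to one of these in each time direction;
* no nonconstant orbit tends to saddles in both directions.

An entire orbit that is neither a zero nor periodic is a *connecting line*. For $d=3$, a compact subset of the wall is *free* if it contains no saddle and no connecting line.

By Peixoto's theorem, Morse–Smale fields are the structurally stable ones, and they are open and dense among tangent fields (Palis and de Melo, 1982). Structural stability is the usual setting for the topology of separated flow (Tobak and Peake, 1982).

Any smooth admissible wall can be taken as the reference wall. Except in Theorem 3(b), we therefore assume:

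> **(A)** For $h=0$, $a=0$, a smooth nondegenerate solution of (1) with Morse–Smale skin friction is given.

Lemma 3 continues this solution to small $(h,a)$. Along that branch we write $F(h,a)=p\circ e_h$ and $F(h)=F(h,0)$. We set
$$X=2\langle\nu,n\rangle\,\tau\quad\text{on }\Gamma .$$
This field has the same orbits as $\tau$ and is again Morse–Smale. Vector fields act on functions as derivations. Further, $\Lambda=(1-\Delta_\Gamma)^{1/2}$, $H^s=H^s(\Gamma)$ and $\|f\|_s=\|\Lambda^sf\|_{L^2}$.

**Definition 3 (Designable set).** A compact set $E\subset\Gamma$ is *designable in $H^s$* if there are an open neighborhood $U$ of $E$, a finite-dimensional space $W\subset C^\infty(\Gamma)$ and a constant $C$ with the following property. For every sufficiently small $q\in H^s$ there are $h\in H^s$ and $w\in W$ with
$$F(h)=F(0)+q+w\ \text{ on }U,\qquad\|h\|_s+\|w\|_s\le C\|q\|_s .$$

The space $W$ plays the role of the adjustable parameters in classical inverse design.

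**Definition 4 (Negligible set).** A closed subset of $C^\infty(\Gamma)$ is *thin* if there is a finite-dimensional subspace $W\neq\{0\}$ such that the set meets every translate of $W$ in a Lebesgue null set. A set is *negligible* if it is covered by countably many thin sets.

Thin sets have empty interior. Hence negligible sets are meagre and have dense complement. They are also shy in the sense of Hunt, Sauer and Yorke (1992).

## 3. Review on surface flows and microlocal analysis

### 3.1. The cotangent flow

Let $\phi_t$ be the flow of $X$. For $\zeta=(x,\xi)\in T^*\Gamma$ put
$$\Phi_t\zeta=\big(\phi_t(x),\,D\phi_t(x)^{-T}\xi\big),\qquad\Sigma=\{(x,\xi):\ \xi\ne0,\ \xi(X(x))=0\}.$$
We write $|\zeta|=|\xi|$ and denote the generator of $\Phi_t$ by $\mathcal H$. For $d=2$, the set $\Sigma$ lies over the zeros of $X$, and each zero is a source or a sink.

**Lemma 1 (Growth of covectors).**

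1. *Every $\zeta\in\Sigma$ satisfies $\sup_t|\Phi_t\zeta|=\infty$.*
2. *If $\zeta\in\Sigma$ lies over a source, a sink or a periodic orbit, then $\inf_t|\Phi_t\zeta|=0$.*
3. *Let $d=3$. There is $c>0$ such that every compact set $E$ that is not free has the following property, with a constant $C_E$. For each neighborhood $U$ of $E$ and each $T>0$ there is a unit covector $\zeta=(x,\xi)\in\Sigma$, with $x$ on a connecting line, such that*
$$\phi_t(x)\in U,\qquad|\Phi_t\zeta|\ge C_E^{-1}e^{c|t|}\qquad\text{for }|t|\le T .$$

*Proof.* Every $x$ lies on the stable manifold $W^s$ of a zero or periodic orbit. By the stable manifold theorem, $T_xW^s$ is spanned by $X(x)$ and by vectors $v$ with $|D\phi_tv|\le C_xe^{-ct}$ for $t\ge0$. Here $c>0$ depends only on $X$. We have $\xi(v)=(\Phi_t\zeta)(D\phi_tv)$. Thus a covector $\zeta\in\Sigma$ that does not annihilate $T_xW^s$ grows at least like $e^{ct}$ as $t\to\infty$. The same holds for $t\to-\infty$ and the unstable manifold $W^u$ through $x$. For Morse–Smale fields $T_xW^s+T_xW^u=T_x\Gamma$, which proves 1.

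At a source or sink, all covectors decay in one time direction. Over a periodic orbit, a covector in $\Sigma$ is multiplied after one period by the reciprocal of the nontrivial multiplier, whose modulus is not one. This proves 2.

For 3, suppose first that $E$ contains no saddle. Then it contains a connecting line together with its two limit sets. These are repelling and attracting, respectively, so $W^u$ and $W^s$ are both open. Any unit covector in $\Sigma$ over this line has the required growth.

Now let $x_0\in E$ be a saddle, with eigenvectors $v_\pm$ and eigenvalues $\lambda_\pm$. In a chart put $x_\epsilon=x_0+\epsilon(v_++v_-)$. For small $\epsilon>0$ this point lies on a connecting line. Unit covectors $\zeta_\epsilon\in\Sigma$ over $x_\epsilon$ can be chosen to converge to a covector $\zeta_0$ that annihilates $\lambda_+v_++\lambda_-v_-$. This covector annihilates neither $v_+$ nor $v_-$, so it grows in both time directions. For given $U$ and $T$, continuity shows that $\zeta_\epsilon$ works when $\epsilon$ is small. ∎

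**Lemma 2 (Neighborhoods of free sets).** *Every free set $E$ has a free compact neighborhood.*

*Proof.* Small neighborhoods of $E$ contain no saddle. By hyperbolicity, the zeros and periodic orbits have disjoint open neighborhoods $V_i$ that contain no other entire orbit. Every connecting line therefore has a point outside $\bigcup V_i$. Suppose that each closed $1/j$-neighborhood of $E$ contains a connecting line, and choose such a point $x_j$ on it. A limit point of $(x_j)$ lies outside $\bigcup V_i$, and its entire orbit lies in $E$. This contradicts the assumption that $E$ is free. ∎

### 3.2. Results from the literature

All pseudodifferential operators below are classical, and $\sigma(A)$ is the principal symbol of $A$. Recall that $\sigma([X,A])=\mathcal H\sigma(A)$ and $X^*=-X-\operatorname{div}_\Gamma X$. We use the following facts.

**(R1)** For a smooth nondegenerate flow, the map from tangential wall values of $u'$ to wall values of $p'$ in (3) is a pseudodifferential operator of order one. Indeed, the Dirichlet problem for (3) is elliptic, and its inverse belongs to the calculus of Boutet de Monvel (1971). See Grubb and Solonnikov (1991) for the Stokes system. The same holds if a smoothing operator is added to the system and the resulting problem is uniquely solvable.

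**(R2)** If $A$ has order zero and $Z$ is a vector field, then $\|[A,Z]\|_{L^2\to L^2}\le C_A\|Z\|_{C^1}$. This is the Calderón–Coifman–Meyer commutator estimate (Taylor, 1991). By Friedrichs' lemma, $C^\infty$ is dense in
$$\mathcal D^s=\{\eta\in H^s:X\eta\in H^s\}$$
for the graph norm.

**(R3)** If $\|f_j\|_0=1$ and $f_j\rightharpoonup0$, then a subsequence has a *defect measure*. This is a probability measure $\omega$ on $\{|\xi|=1\}$ with $\langle Af_j,f_j\rangle\to\int\sigma(A)\,d\omega$ for all $A$ of order zero (Gérard, 1991).

**(R4)** The index is constant along a norm-continuous path of operators with closed range and finite-dimensional kernel (Kato, 1966, Chapter IV).

**(R5)** A set-valued self-map of a nonempty compact convex subset of a Banach space has a fixed point if its graph is closed and its values are nonempty and convex (Fan, 1952).

Finally, for even $s\ge6$ the operator $\Lambda^s$ is differential. Leibniz' rule and $H^2\subset L^\infty$ give
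$$\|\Lambda^sZ\Lambda^{-s}-Z\|_{L^2\to L^2}\le C\|Z\|_s\tag{4}$$
for vector fields $Z$.

## 4. Shape derivative of the wall pressure

It is useful to allow all embeddings $e:\Gamma\to\mathbb R^d$ near the inclusion. Write $\Omega=\Omega_0$. Fix a linear extension operator $\mathcal E$ that maps $H^s(\Gamma)$ to $H^{s+1/2}(\Omega)$ for all $s\ge1$, with values supported in a collar of $\Gamma$. Put $T_e=\mathrm{id}+\mathcal E(e-\mathrm{id})$.

**Lemma 3 (Smooth dependence of the state).** *Let $s\ge4$ be an integer. For $(e,a)$ near $(\mathrm{id},0)$ in $H^s\times\mathbb R^\ell$, problem (1) with wall $e(\Gamma)$ has a unique solution for which $(u\circ T_e,p\circ T_e)$ is near the reference solution in $H^{s+1/2}(\Omega)\times H^{s-1/2}(\Omega)$. This pair depends smoothly on $(e,a)$. In particular, $F$ is smooth from a neighborhood of zero in $H^s\times\mathbb R^\ell$ to $H^{s-1}$.*

*Proof.* Replace $\operatorname{div}u=0$ by the requirement that $\operatorname{div}u$ equal an unknown constant. The flux condition forces this constant to vanish. Pulling back replaces $\nabla$ by $(DT_e)^{-T}\nabla$. The Sobolev spaces involved are algebras, so the transformed equations and boundary conditions define a smooth map.

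Its derivative with respect to the unknowns is the Stokes isomorphism (Galdi, 2011) plus a compact operator. By nondegeneracy it is injective, hence invertible. The implicit function theorem applies. ∎

For smooth $e$ the solution is smooth, by elliptic regularity.

**Lemma 4 (Transport structure).** *Let $s\ge6$ be an integer. For small $(h,a)\in H^s\times\mathbb R^\ell$,*
$$D_hF(h,a)\,\eta=X_{h,a}\,\eta+K_{h,a}\,\eta ,\tag{5}$$
*where $X_{h,a}$ is the pull-back to $\Gamma$ of the field $2\langle\nu,n\rangle\tau$ on $\Gamma_h$. The maps*
$$(h,a)\mapsto X_{h,a}\in H^{s-1},\qquad(h,a)\mapsto K_{h,a}\in\mathcal L(H^{s-2})$$
*are smooth. Moreover, $K=K_{0,0}$ is a pseudodifferential operator of order zero.*

*Proof.* Let $h$ and $\eta$ first be smooth. Identify functions on $\Gamma$ and $\Gamma_h$ through $e_h$, and write $\hat X=2\langle\nu,n\rangle\tau$ on $\Gamma_h$. The local shape derivatives $(u',p')$ solve (3) with
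$$u'=-\eta\langle\nu,n\rangle\partial_nu=-\frac{\eta\hat X}{2\mu}\quad\text{on }\Gamma_h ,$$
as in Schmidt and Schulz (2010, Theorem 3). The chain rule gives $D_hF\,\eta=p'+\eta\langle\nu,\nabla p\rangle$.

Let $r_0\in C^\infty(\overline\Omega)$ be supported in the collar and equal to $\operatorname{dist}(\cdot,\Gamma)$ near $\Gamma$. Put $r=r_0\circ T_{e_h}^{-1}$ and
$$z=2\mu\langle u',\nabla r\rangle-rp' .$$
This imitates the classical harmonic functions $2\mu u_i-x_ip$ of Stokes flow. Since $u'$ is tangential on the wall, $z=0$ on $\partial\Omega_h$. By (3), $\Delta p'=-2\rho\operatorname{tr}(Du\,Du')$. The terms containing $\nabla p'$ cancel in $\Delta z$, and we obtain
$$
\begin{aligned}
\Delta z={}&4\mu\,D^2r:Du'+2\mu\langle u',\nabla\Delta r\rangle-p'\Delta r\\
&+2\rho\big\langle(u\cdot\nabla)u'+(u'\cdot\nabla)u,\nabla r\big\rangle+2\rho\,r\operatorname{tr}(Du\,Du').
\end{aligned}\tag{6}
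$$

On the wall, $\nabla r=|\nabla r|n$ and $\langle\partial_nu',n\rangle=-\operatorname{div}_{\Gamma_h}u'$. Hence
$$\partial_nz=|\nabla r|\big(\operatorname{div}_{\Gamma_h}(\eta\hat X)-p'\big)-\eta\,D^2r(\hat X,n).$$
Solving for $p'$ gives (5) with
$$K_{h,a}\eta=\Big(\operatorname{div}_{\Gamma_h}\hat X+\langle\nu,\nabla p\rangle-\frac{D^2r(\hat X,n)}{|\nabla r|}\Big)\eta-\frac{\partial_nz}{|\nabla r|}.\tag{7}$$

We now count derivatives, after pulling everything back to $\Omega$, for $h\in H^s$ and $\eta\in H^{s-2}$. Lemma 3 gives $\hat X\in H^{s-1}$. The pull-back of $D^jr$ lies in $H^{s+1/2-j}(\Omega)$ for $j\le3$. Thus the bracket in (7) lies in $H^{s-2}$.

The wall value of $u'$ lies in $H^{s-2}$, so $(u',p')\in H^{s-3/2}(\Omega)\times H^{s-5/2}(\Omega)$. The right side of (6) therefore lies in $H^{s-5/2}(\Omega)$. It follows that $z\in H^{s-1/2}(\Omega)$ and $\partial_nz\in H^{s-2}$.

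Each step is a product, a trace, or the inverse of a smooth family of isomorphisms. This proves the smooth dependence, and (5) extends to nonsmooth $h$ and $\eta$ by density.

By (R1), $K$ is a pseudodifferential operator of order at most one. It is bounded on $H^{s-2}$, so its symbol of order one vanishes. ∎

From now on,
$$L=D_hF(0,0)=X+K,\qquad X_h=X_{h,0}.$$
The operator $L$ loses one derivative, and in general solving $L\eta=q$ does not recover it. The next lemma isolates the only nonlinear term with the same loss.

**Lemma 5 (Quasilinear form).** *Let $s\ge8$ be even. For small $h\in H^s$,*
$$F(h)=F(0)+L_h^\sharp h+Q(h),\qquad L^\sharp_h=L+\Lambda^{-2}(X_h-X)\Lambda^2,\tag{8}$$
*where $\|Q(h)\|_s\le C\|h\|_s^2$. On a small ball of $H^s$, the map $Q$ is continuous from the $H^{s-1}$ topology to $H^{s-2}$.*

*Proof.* Define $Q$ by (8). The continuity statement follows from Lemmas 3 and 4 with $s-1$ in place of $s$.

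Let $\mathcal F(e)=p\circ e$ for general embeddings and $a=0$. Let $Y$ be a smooth tangent field with flow $\psi_t$. Reparameterizing the wall does not change the fluid flow. So $\mathcal F(e\circ\psi_t)=\mathcal F(e)\circ\psi_t$ for smooth $e$ and small $t$. Two derivatives in $t$ give
$$Y^2\mathcal F(e)=D\mathcal F(e)[Y^2e]+D^2\mathcal F(e)[Ye,Ye].$$
We have $\Delta_\Gamma=\sum_iY_i^2$ with $Y_i=\nabla_\Gamma x_i$. Taking $e=e_h$ and using (5), we find
$$
\begin{aligned}
\Delta_\Gamma F(h)={}&X_h\Delta_\Gamma h+K_{h,0}\Delta_\Gamma h+D\mathcal F(e_h)\big[\Delta_\Gamma e_h-\nu\Delta_\Gamma h\big]\\
&+\sum_iD^2\mathcal F(e_h)[Y_ie_h,Y_ie_h].
\end{aligned}
$$
By density this holds in $H^{s-3}$ for all small $h\in H^s$.

The arguments in square brackets contain at most one derivative of $h$, and $\mathcal F$ is smooth from $H^{s-1}$ to $H^{s-2}$. Together with Lemma 4, this shows that
$$\mathcal N(h)=\Lambda^2F(h)-X_h\Lambda^2h$$
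is smooth from $H^s$ to $H^{s-2}$. Since
$$\Lambda^2Q(h)=\mathcal N(h)-\Lambda^2F(0)-[\Lambda^2,X]h-\Lambda^2Kh,$$
the map $Q$ is smooth from $H^s$ to $H^s$. Formula (8), read in $H^{s-1}$, shows that $Q(0)=0$ and $DQ(0)=0$. Taylor's formula gives the bound. ∎

## 5. Solvability of the design problem

### 5.1. The linearized problem

Put
$$\beta=2\operatorname{Re}\sigma(K)-\operatorname{div}_\Gamma X,\qquad\beta_0=2\sup|\sigma(K)|+\sup|\operatorname{div}_\Gamma X| .$$
By Lemma 1 and compactness, there are times $t_1,\dots,t_M\in[-T_0,T_0]$ with two properties. Every unit $\zeta\in\Sigma$ has $|\Phi_{t_i}\zeta|>2$ for some $i$. Every unit $\zeta\in\Sigma$ over a source, sink or periodic orbit has $|\Phi_{t_i}\zeta|<1/2$ for some $i$. Choose an even $s_0\ge8$ with
$$4^{s_0}>Me^{\beta_0T_0},\qquad\text{and}\quad 2cs_0>\beta_0\ \text{ if }d=3.\tag{9}$$
Throughout this section, $s\ge s_0$ is even and $P=\Lambda^sL\Lambda^{-s}$.

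An operator $\tilde L$ is a *$\delta$-perturbation* of $L$ if
$$\tilde P:=\Lambda^s\tilde L\Lambda^{-s}=P+Z+S,\qquad\|Z\|_{C^1}+\|S\|_{L^2\to L^2}\le\delta,$$
with a real vector field $Z$ and a real operator $S$. A *cutoff* is a real function $\chi\in C^\infty(\Gamma)$ whose zero set is free if $d=3$. If $d=2$, the cutoff is $\chi=0$.

**Lemma 6 (A priori estimates).** *Let $\chi$ be a cutoff. There are $\delta,C>0$ such that all $\delta$-perturbations and all $f\in H^1$ satisfy*
$$\|f\|_0\le C\big(\|\tilde Pf\|_0+\|f\|_{-1}\big),\tag{10}$$
$$\|f\|_0\le C\big(\|\tilde P^*f\|_0+\|\chi f\|_0+\|f\|_{-1}\big).\tag{11}$$

*Proof.* Upper signs refer to (10) and lower signs to (11). Suppose the estimate fails. Then there are $\delta_j$-perturbations with $\delta_j\to0$, and $f_j\in H^1$ with $\|f_j\|_0=1$, for which the bracket tends to zero. In particular $f_j\rightharpoonup0$. Let $\omega$ be a defect measure.

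Put $X^j=X+Z_j$, $B_+=P-X$ and $B_-=-P^*-X$. Then
$$X^jf_j+B_\pm f_j\to0\quad\text{in }L^2.\tag{12}$$
The operators $B_\pm$ have order zero, with $\sigma(B_+)=\sigma(K)-s\mathcal H\log|\xi|$ and $B_-=\operatorname{div}_\Gamma X-B_+^*$. Hence
$$2\operatorname{Re}\sigma(B_\pm)-\operatorname{div}_\Gamma X=\pm\big(\beta-2s\mathcal H\log|\xi|\big).\tag{13}$$

Apply $\Lambda^{-1}$ to (12). The operator $\Lambda^{-1}B_\pm$ is compact, and $\Lambda^{-1}Z_j\to0$ in operator norm. Thus $\Lambda^{-1}Xf_j\to0$, which means $\int\xi(X)^2d\omega=0$. So $\operatorname{supp}\omega\subset\Sigma$.

For $A$ of order zero with symbol $g$, integration by parts gives
$$\langle AX^jf_j,f_j\rangle+\langle Af_j,X^jf_j\rangle=-\big\langle\big([X^j,A]+(\operatorname{div}_\Gamma X^j)A\big)f_j,f_j\big\rangle .$$
By (12), the left side tends to $-\int2g\operatorname{Re}\sigma(B_\pm)\,d\omega$. By (R2), the right side tends to $-\int(\mathcal Hg+g\operatorname{div}_\Gamma X)\,d\omega$. With (13) and $G=g|\xi|^{\pm2s}$, this becomes
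$$\int(\mathcal HG\mp\beta G)\,d\omega=0 .$$
The identity holds for every smooth $G$ homogeneous of degree $\pm2s$. The functions
$$G_t=(G\circ\Phi_t)\exp\Big(\mp\int_0^t\beta\circ\Phi_{t'}\,dt'\Big)$$
have this homogeneity and satisfy $\partial_tG_t=\mathcal HG_t\mp\beta G_t$. Therefore
$$\int G_t\,d\omega=\int G\,d\omega\qquad\text{for all }t\in\mathbb R.\tag{14}$$
The choice $G=|\xi|^{\pm2s}$ and (9) yield
$$\int\sum_{i=1}^M|\Phi_{t_i}\zeta|^{\pm2s}\,d\omega(\zeta)\le Me^{\beta_0T_0}<4^s.\tag{15}$$
For the upper sign, the integrand exceeds $4^s$ on $\operatorname{supp}\omega$. This contradiction proves (10).

For the lower sign, we claim that $\operatorname{supp}\omega$ lies over sources, sinks and periodic orbits. For $d=2$ this is true of all of $\Sigma$. For $d=3$, the convergence $\chi f_j\to0$ shows that $\operatorname{supp}\omega$ lies over $\{\chi=0\}$. Applying (14) to all $G\ge0$ shows that $\operatorname{supp}\omega$ is invariant under $\zeta\mapsto\Phi_t\zeta/|\Phi_t\zeta|$. Its projection is thus a union of entire orbits in a free set, and the claim follows. The integrand in (15) again exceeds $4^s$ on $\operatorname{supp}\omega$, which proves (11). ∎

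**Lemma 7 (Obstruction along a skin-friction line).** *Let $d=3$, and let $U$ be an open neighborhood of a compact set that is not free. Let $W\subset C^\infty$ be finite-dimensional. Then there is no constant $C$ such that every $q\in C^\infty$ admits $\eta\in H^s$ and $w\in W$ with*
$$L\eta=q+w\ \text{ on }U,\qquad\|\eta\|_s+\|w\|_s\le C\|q\|_s .$$

*Proof.* Suppose that $C$ exists, and let $(w_i)$ be a basis of $W$. Test the equation with $f\in C_c^\infty(U)$ and take the supremum over $q$. With a new constant, also valid for complex $f$, this gives
$$\|f\|_{-s}\le C\Big(\|L^*f\|_{-s}+\sum_i|\langle f,w_i\rangle|\Big).\tag{16}$$

Take $T\ge3$ and $\zeta=(x,\xi)$ from Lemma 1(3). Choose a short arc $x(y)$ with $x(0)=x$ and $\xi(x'(0))=1$. Then $(t,y)\mapsto\phi_t(x(y))$ is a chart for $|t|<T$ and small $|y|$, with image in $U$. In this chart $X=\partial_t$, and $dy=\Phi_t\zeta$ along $y=0$. Let $b(t,y)$ solve
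$$\partial_tb=\big(\overline{\sigma(K)(dy)}-\operatorname{div}_\Gamma X\big)b,\qquad b(0,y)=1 .$$
Choose $\theta\in C_c^\infty(-T,T)$ with $\theta=1$ on $[1-T,T-1]$ and $|\theta'|\le2$. For a nonzero smooth $\vartheta$ supported near zero, put
$$f_\lambda=e^{i\lambda y}\,\vartheta(y)\theta(t)b(t,y).$$

As $\lambda\to\infty$, we have $\langle f_\lambda,w_i\rangle=O(\lambda^{-\infty})$. An operator $A$ of order $k$ acts on such a function as multiplication by $\lambda^k\sigma(A)(dy)$, up to $O(\lambda^{k-1})$ in $L^2$. We apply this to $\Lambda^{-s}$ and $\Lambda^{-s}K^*$, and use $L^*=-\partial_t-\operatorname{div}_\Gamma X+K^*$. The result is
$$\lambda^s\|f_\lambda\|_{-s}\to\big\||dy|^{-s}\vartheta\theta b\big\|_0,\qquad\lambda^s\|L^*f_\lambda\|_{-s}\to\big\||dy|^{-s}\vartheta\theta'b\big\|_0 .$$

Insert these limits in (16) and let $\vartheta^2$ concentrate at $y=0$. The area density has logarithmic $t$-derivative $\operatorname{div}_\Gamma X$. We obtain
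$$\int\theta^2\,\Psi\,dt\le C^2\int(\theta')^2\,\Psi\,dt,\qquad\Psi(t)=|\Phi_t\zeta|^{-2s}\exp\int_0^t\beta(\Phi_{t'}\zeta)\,dt' .$$
The interval $|t|\le1$ bounds the left side from below by a positive constant independent of $T$. The right side is at most $C'e^{(\beta_0-2cs)T}$, with $C'$ independent of $T$. By (9), this is impossible for large $T$. ∎

**Theorem 1 (Index of the linearized problem).** *Assume (A). For all sufficiently large even $s$, the operator $L:\mathcal D^s\to H^s$ has closed range. Its kernel is a finite-dimensional space of smooth functions that does not depend on $s$. Moreover,*
$$\operatorname{ind}L=-N\quad\text{if }d=2,\qquad\operatorname{ind}L=-\infty\quad\text{if }d=3 .$$

*Proof.* By (10) and (R2),
$$\|\eta\|_s+\|X\eta\|_s\le C\big(\|L\eta\|_s+\|\eta\|_{s-1}\big)\quad\text{on }\mathcal D^s .$$
Hence the range is closed and the kernel is finite-dimensional. The kernels decrease with $s$. They are therefore eventually constant, and then they consist of smooth functions.

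Let $d=2$. Lemma 6 uses only the bound $|\beta|\le\beta_0$, so it also applies to $X+\theta K$ for $0\le\theta\le1$. By (R4), $\operatorname{ind}L=\operatorname{ind}X$. Write $X=b(y)\partial_y$ in arc length. Its kernel consists of the constants. If $q\in H^s$ vanishes at the $N$ zeros of $b$, then $q/b\in H^{s-1}$ by Hardy's inequality. So the range of $X$ is described by these $N$ conditions and the further condition $\oint q/b\,dy=0$. They are independent, and the index is $1-(N+1)=-N$.

Let $d=3$. If the range had finite codimension, it would have a complement $W\subset C^\infty$. The open mapping theorem would then contradict Lemma 7 with $U=\Gamma$, because $\Gamma$ is not free. ∎

We enlarge $s_0$ so that Theorem 1 holds for all even $s\ge s_0$. Let $m=\dim\ker L$. Let $\Pi\eta\in\mathbb R^m$ be the vector of $L^2$ products of $\eta$ with an orthonormal basis of $\ker L$.

**Lemma 8 (Uniform linear solvability).** *Let $W\subset C^\infty$ be finite-dimensional. In each of the following statements there are $\delta,C>0$ such that the conclusion holds for all $\delta$-perturbations $\tilde L$.*

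*(a) If $W\cap L\mathcal D^s=\{0\}$, then all $\eta\in H^{s+1}$ and $w\in W$ satisfy*
$$\|\eta\|_s+\|w\|_s\le C\big(\|\tilde L\eta-w\|_s+|\Pi\eta|\big).$$

*(b) Let $\chi$ be a cutoff. The closure $\mathcal V$ of $LC^\infty+\chi C^\infty$ in $H^s$ has finite codimension. If $\mathcal V+W=H^s$, then for all $q\in H^s$ and $\alpha\in\mathbb R^m$ there are $\eta,v\in H^s$ and $w\in W$ with*
$$\tilde L\eta+\chi v-w=q,\qquad\Pi\eta=\alpha,\qquad\|\eta\|_s+\|v\|_s+\|w\|_s\le C(\|q\|_s+|\alpha|).$$

*Proof.* (a) Otherwise there are $\delta_j\to0$ and pairs with $\|\eta_j\|_s+\|w_j\|_s=1$ for which the bracket tends to zero. We have $\tilde L_j\to L$ in $\mathcal L(H^s,H^{s-1})$. A weak limit $(\eta,w)$ therefore satisfies $L\eta=w$ and $\Pi\eta=0$. In particular $\eta\in\mathcal D^s$, so $w=0$ and then $\eta=0$. Thus $w_j\to0$ and $\|\eta_j\|_{s-1}\to0$. Now (10) gives $\|\eta_j\|_s\to0$, a contradiction.

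(b) Put $\chi_s=\Lambda^s\chi\Lambda^{-s}$. The operator $\chi_s^*-\chi$ has order $-1$, so $\chi$ may be replaced by $\chi_s^*$ in (11). A function $f\in L^2$ orthogonal to $\Lambda^s\mathcal V$ satisfies $P^*f=0$ and $\chi_s^*f=0$. By (R2), estimate (11) for $P$ applies to it and gives $\|f\|_0\le C\|f\|_{-1}$. Such functions therefore form a finite-dimensional space.

Let $\pi$ be the $L^2$ projection onto $\Lambda^sW$. We claim that, for small $\delta$, smooth $f$ and $\kappa\in\mathbb R^m$,
$$\|f\|_0+|\kappa|\le C\big(\|\tilde P^*f+\Lambda^{-s}\Pi^*\kappa\|_0+\|\chi_s^*f\|_0+\|\pi f\|_0\big).\tag{17}$$
If not, take a normalized sequence $(f_j,\kappa_j)$ as in (a), with weak limit $(f,\kappa)$. Then $\chi_s^*f=\pi f=0$ and
$$\langle\Lambda^sL\eta,f\rangle+\langle\Pi\eta,\kappa\rangle=0\qquad\text{for all }\eta\in C^\infty .$$
Taking $\eta\in\ker L$ gives $\kappa=0$. Then $f$ is orthogonal to $\Lambda^s(\mathcal V+W)=L^2$, so $f=0$. Now (11) gives $\|f_j\|_0\to0$. This contradiction proves (17).

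By (17), the linear functional
$$\big(\tilde P^*f+\Lambda^{-s}\Pi^*\kappa,\ \chi_s^*f,\ -\pi f\big)\longmapsto\langle\Lambda^sq,f\rangle+\langle\alpha,\kappa\rangle$$
is well defined on a subspace of $L^2\times L^2\times\Lambda^sW$. Its norm is at most $C(\|q\|_s+|\alpha|)$. Write its Riesz representative as $(\Lambda^s\eta,\Lambda^sv,\Lambda^sw)$. Then $(\eta,v,w)$ is the required solution. ∎

### 5.2. The nonlinear problem

**Lemma 9 (Stability).** *Let $W\subset C^\infty$ be finite-dimensional with $W\cap L\mathcal D^s=\{0\}$. For $(h_1,a_1)$ and $(h_2,a_2)$ in a small ball about zero in $H^{s+2}\times\mathbb R^\ell$, and all $w\in W$,*
$$\|h_1-h_2\|_s+\|w\|_s\le C\big(\|F(h_1,a_1)-F(h_2,a_2)-w\|_s+|\Pi(h_1-h_2)|+|a_1-a_2|\big).$$

*Proof.* We have $F(h_1,a_1)-F(h_2,a_1)=\tilde L(h_1-h_2)$ with
$$\tilde L=\int_0^1D_hF\big(h_2+t(h_1-h_2),a_1\big)\,dt .$$
Apply Lemma 4 with $s+2$ in place of $s$. It shows that $\tilde L-L$ is the sum of a vector field that is small in $H^{s+1}$ and an operator that is small in $\mathcal L(H^s)$. By (4), $\tilde L$ is a $\delta$-perturbation when the ball is small. Also, $\|F(h_2,a_1)-F(h_2,a_2)\|_s\le C|a_1-a_2|$. The claim follows from Lemma 8(a). ∎

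In particular, for fixed data the wall pressure and the $m$ numbers $\Pi h$ determine the shape locally.

**Lemma 10 (Existence).** *Let $\chi$ and $W$ be as in Lemma 8(b). For all small $(q,\alpha)\in H^s\times\mathbb R^m$ there are $h,v\in H^s$ and $w\in W$ with*
$$F(h)+\chi v=F(0)+q+w,\qquad\Pi h=\alpha,\qquad\|h\|_s+\|w\|_s\le C(\|q\|_s+|\alpha|).$$

*Proof.* Let $C_1$ be the constant of Lemma 8(b), and put $R=2C_1(\|q\|_s+|\alpha|)$. The ball $\mathcal B=\{\|h\|_s\le R\}$ is a compact convex subset of $H^{s-1}$. For $h\in\mathcal B$, let $\mathcal S(h)$ be the set of all $\eta\in\mathcal B$ such that
$$L_h^\sharp\eta+\chi v-w=q-Q(h),\qquad\Pi\eta=\alpha\tag{18}$$
for some $v\in H^s$ and $w\in W$ with $\|v\|_s,\|w\|_s\le R$. This set is convex.

We have
$$\Lambda^s(L_h^\sharp-L)\Lambda^{-s}=\Lambda^{s-2}(X_h-X)\Lambda^{2-s}.$$
By Lemma 4 and (4), $L^\sharp_h$ is a $CR$-perturbation. By Lemma 5, $C_1\|Q(h)\|_s\le R/2$ for small $R$. Lemma 8(b) therefore shows that $\mathcal S(h)$ is nonempty.

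Suppose that $h_j\to h$ and $\eta_j\to\eta$ in $H^{s-1}$, with $\eta_j\in\mathcal S(h_j)$. Along a subsequence, the corresponding $v_j$ and $w_j$ converge weakly in $H^s$, and the limits obey the same bounds. Moreover, $X_{h_j}\to X_h$ and $Q(h_j)\to Q(h)$ in $H^{s-2}$. So (18) passes to the limit, and the graph of $\mathcal S$ is closed.

By (R5), there is $h\in\mathcal S(h)$. By (8), this $h$ solves the problem. ∎

The first consequence is the viscous counterpart of Lighthill's constraints.

**Theorem 2 (Constraints in two dimensions).** *Let $d=2$, assume (A), and let $s\ge s_0+2$ be even. There are a space $W\subset C^\infty(\Gamma)$ of dimension $m+N$ and $\epsilon>0$ with the following property. For all sufficiently small $(q,\alpha)\in H^s\times\mathbb R^m$ there is exactly one pair $(h,w)\in H^s\times W$ with*
$$F(h)=F(0)+q+w,\qquad\Pi h=\alpha,\qquad\|h\|_s\le\epsilon .$$
*It satisfies $\|h\|_s+\|w\|_s\le C(\|q\|_s+|\alpha|)$ and is a Lipschitz function of $(q,\alpha)$ in the $H^{s-2}$ norms.*

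*Thus the local design problem for the target $F(0)+q$ is equivalent to the $m+N$ equations $w(q,\alpha)=0$ for the $m$ unknowns $\alpha$. If $L$ is injective, the target is subject to exactly $N$ constraints $w(q)=0$. They are independent in the sense that $w(q+w')=w(q)-w'$ for small $q$ and small $w'\in W$.*

*Proof.* Choose a complement $W\subset C^\infty$ of $L\mathcal D^{s-2}$ in $H^{s-2}$. By Theorem 1, $\dim W=m+N$. The range $L\mathcal D^s$ has the same codimension in $H^s$ and meets $W$ trivially. So $W$ is also a complement of $L\mathcal D^s$, which equals $\mathcal V$ for $\chi=0$.

Lemma 10 gives existence and the bound. Lemma 9, with $s-2$ in place of $s$, gives uniqueness and Lipschitz dependence. The last identity follows from uniqueness. ∎

In three dimensions, no finite number of parameters is enough.

**Theorem 3 (Almost no target is attainable).**

*(a) Assume (A), and let either $d=3$, or $d=2$ and $\ell<N$. For small $\epsilon>0$, the set*
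$$\{F(h,a):\|h\|_{s_0+2}+|a|\le\epsilon\}\cap C^\infty(\Gamma)$$
*is thin.*

*(b) Let $d=3$, and do not assume (A). Consider all smooth admissible $h$, all parameters $a$, and all smooth solutions of (1) whose skin friction is Morse–Smale. The set of their wall pressures $p\circ e_h$ is negligible in $C^\infty(\Gamma)$.*

*Proof.* (a) The ball is compact in $H^{s_0+1}\times\mathbb R^\ell$. Its image is compact in $H^{s_0}$, so the set in question is closed in $C^\infty$.

By Theorem 1 there is $W\subset C^\infty$ with $\dim W=m+\ell+1$ and $W\cap L\mathcal D^{s_0}=\{0\}$. Fix $p_*\in C^\infty$. If $F(h_i,a_i)=p_*+w_i$ with $w_i\in W$ for $i=1,2$, then Lemma 9 gives
$$\|w_1-w_2\|_{s_0}\le C\big(|\Pi h_1-\Pi h_2|+|a_1-a_2|\big).$$
The attained points of $p_*+W$ thus form a Lipschitz image of a subset of $\mathbb R^{m+\ell}$. This is a null set in $p_*+W$.

(b) Fix one of the solutions, and take its wall and parameter as the reference. We first show that the wall pressures of all nearby smooth solutions lie in one thin set. For a nondegenerate solution this follows from (a) and Lemma 3.

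For a degenerate solution, the Fredholm alternative applies to (3) with zero wall values. Its solution space has a finite dimension $k$. A body force belongs to the range exactly when it is $L^2$-orthogonal to a $k$-dimensional space of adjoint velocity fields. Choose $\varphi_1,\dots,\varphi_k\in C_c^\infty(\Omega)^d$ dual to a basis of the kernel velocities. Choose $\psi_1,\dots,\psi_k\in C_c^\infty(\Omega)^d$ dual to a basis of the adjoint velocities. Add the term
$$\sum_{i=1}^k\Big(\int\langle u,\varphi_i\rangle\,dx-\gamma_i\Big)\psi_i$$
to the momentum equation, with new parameters $\gamma\in\mathbb R^k$. Every nearby solution of (1) solves the modified problem with $\gamma_i=\int\langle u,\varphi_i\rangle\,dx$.

The modified problem is nondegenerate. Indeed, testing its homogeneous linearization with the adjoint velocities gives $\int\langle u',\varphi_i\rangle\,dx=0$ for all $i$. Then $u'$ belongs to the original kernel, and these conditions force it to vanish.

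Choose the collar in Section 4 disjoint from the supports of all $\varphi_i$ and $\psi_i$. The new term is smoothing, is unaffected by the pull-back, and does not enter (6). All preceding proofs therefore apply to the modified problem, with $\ell+k$ parameters. Since $d=3$, part (a) allows any finite number of parameters and gives the required thin set.

Finally, extend all solutions smoothly to $\overline D$. The quadruples $(h,a,u,p)$ obtained in this way form a subset of the separable metrizable space $C^\infty(\Gamma)\times\mathbb R^\ell\times C^\infty(\overline D)^{d+1}$. Closeness in this space implies closeness of the pulled-back solutions in Lemma 3. So each quadruple has a neighborhood whose wall pressures lie in a thin set. Countably many of these neighborhoods cover all quadruples. ∎

It remains to determine how much of the wall must be given up to restore solvability.

**Theorem 4 (Where the pressure can be prescribed).** *Let $d=3$, assume (A), and let $s\ge s_0$ be even. A compact set $E\subset\Gamma$ is designable in $H^s$ if and only if it contains no saddle and no connecting line of the skin friction.*

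*Proof.* Let $E$ be free. By Lemma 2 it has a free compact neighborhood $E'$. Choose $\chi\in C^\infty$ with zero set $E'$, and a complement $W\subset C^\infty$ of the space $\mathcal V$ in Lemma 8(b). Lemma 10 with $\alpha=0$ gives $F(h)=F(0)+q+w$ on $E'$, with the required bound.

Conversely, let $E$ be designable, with $U$, $W$ and $C$ as in Definition 3. Fix $q\in C^\infty$, and let $(h_t,w_t)$ correspond to $tq$ for small $t>0$. Along a sequence $t\to0$, the pair $(h_t/t,w_t/t)$ converges weakly in $H^s\times W$ to some $(\eta,w)$ with $\|\eta\|_s+\|w\|_s\le C\|q\|_s$. By Lemma 3,
$$F(h_t)-F(0)=Lh_t+O(t^2)\quad\text{in }H^{s-1}.$$
Hence $L\eta=q+w$ on $U$. By Lemma 7, $E$ is free. ∎

## 6. Application

### 6.1. Flow past a sphere

Let $\Gamma$ be the unit sphere, $\nu(x)=x$, $D=\{|x|<R\}$ with $R>1$, and $u_+=(1,0,0)$. For $\rho=0$ the flow is nondegenerate. In spherical coordinates about the $x_1$-axis, its stream function is $r^2g(r)\sin^2\theta$, where
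$$g=c_1r^{-3}+c_2r^{-1}+c_3+c_4r^2,\qquad g(1)=g'(1)=g'(R)=0,\quad g(R)=\tfrac12 .$$
The function $g'$ is a nonzero combination of three powers. By Descartes' rule it has at most two positive zeros, counted with multiplicity. Hence $g''(1)\ne0$, and $\tau$ is a nonzero multiple of $\nabla_\Gamma x_1$.

This field is Morse–Smale, with one source and one sink. Its connecting lines are the meridians from pole to pole. Nondegeneracy and the Morse–Smale property are open conditions, and the continued solution keeps the rotation and reflection symmetries. So the same description holds for small $\rho>0$.

By Theorem 4, a compact set is designable exactly when it contains no entire meridian. The sphere with an arbitrarily thin open equatorial band removed is designable. A single closed meridian is not, although it has zero area.

### 6.2. Least-squares design

Assume (A) and consider
$$J(h)=\tfrac12\|F(h)-p_*\|_0^2 .$$
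Let $d=3$. The ball in Theorem 3(a) has compact image in $L^2$. So for an open and dense set of smooth targets, the minimum of $J$ over this ball is strictly positive. A nonzero final residual therefore need not indicate a failure of the optimization method.

If $p_*=F(0)$, the Hessian of $J$ at zero is $L^*L$. By Lemma 4, its principal symbol is
$$4\langle\nu,n\rangle^2\,\xi(\tau)^2 .$$
This vanishes at the zeros of $\tau$ and, in three dimensions, on every covector normal to a skin-friction line. An elliptic model built from the Laplace–Beltrami operator, such as the one Schmidt and Schulz (2010) use for drag and dissipation, cannot reproduce this degeneracy.

## 7. Summary

For Morse–Smale skin friction, the solvability of viscous inverse design is governed by the skin-friction pattern. Near a nondegenerate plane flow, each separation or attachment point adds one more equation than there are unknowns. In space, the attainable smooth targets form a negligible set. Near a nondegenerate flow, local solvability up to finitely many corrections is recovered exactly by leaving the pressure unspecified near every saddle and somewhere on every connecting line.

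Some questions remain open. We have not treated skin friction that fails to be Morse–Smale, walls with corners, or outflow boundary conditions. The kernel of $L$ is shown to be finite-dimensional, but not to be trivial. The necessity in Theorem 4 concerns solvability with a linear bound and no loss of derivatives, whereas Theorem 3, for the whole wall, has no such restriction.

## References

Arian, E. and Salas, M.D. (1999) Admitting the inadmissible: adjoint formulation for incomplete cost functionals in aerodynamic optimization. *AIAA Journal*, **37**, 37–44.

Arian, E. and Ta'asan, S. (1996) Analysis of the Hessian for aerodynamic optimization: inviscid flow. ICASE Report 96-28.

Bardos, C., Lebeau, G. and Rauch, J. (1992) Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary. *SIAM J. Control Optim.*, **30**, 1024–1065.

Boutet de Monvel, L. (1971) Boundary problems for pseudo-differential operators. *Acta Math.*, **126**, 11–51.

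Dang, N.V. and Rivière, G. (2017) Spectral analysis of Morse–Smale flows I: construction of the anisotropic spaces. arXiv:1703.08040.

Daripa, P. (1991) Solvability condition and its application to fast numerical solution of overposed inverse problems in compressible flows. *J. Comput. Phys.*, **95**, 436–449.

Dyatlov, S. and Zworski, M. (2016) Dynamical zeta functions for Anosov flows via microlocal analysis. *Ann. Sci. Éc. Norm. Supér.*, **49**, 543–577.

Ebin, D.G. and Marsden, J. (1970) Groups of diffeomorphisms and the motion of an incompressible fluid. *Ann. of Math.*, **92**, 102–163.

Fan, K. (1952) Fixed-point and minimax theorems in locally convex topological linear spaces. *Proc. Nat. Acad. Sci. USA*, **38**, 121–126.

Ferlauto, M. and Marsilio, R. (2006) A viscous inverse method for aerodynamic design. *Computers & Fluids*, **35**, 304–325.

Galdi, G.P. (2011) *An Introduction to the Mathematical Theory of the Navier–Stokes Equations: Steady-State Problems*. Springer, 2nd edition.

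Gérard, P. (1991) Microlocal defect measures. *Comm. Partial Differential Equations*, **16**, 1761–1794.

Grubb, G. and Solonnikov, V.A. (1991) Boundary value problems for the nonstationary Navier–Stokes equations treated by pseudo-differential methods. *Math. Scand.*, **69**, 217–290.

Hörmander, L. (1990) The Nash–Moser theorem and paradifferential operators. In: *Analysis, et cetera*. Academic Press, 429–449.

Hunt, B.R., Sauer, T. and Yorke, J.A. (1992) Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.*, **27**, 217–238.

Jameson, A. (1988) Aerodynamic design via control theory. *J. Sci. Comput.*, **3**, 233–260.

Kato, T. (1966) *Perturbation Theory for Linear Operators*. Springer.

Lebeau, G. (1996) Équation des ondes amorties. In: *Algebraic and Geometric Methods in Mathematical Physics*. Kluwer, 73–109.

Lighthill, M.J. (1945) A new method of two-dimensional aerodynamic design. Aeronautical Research Council, Reports and Memoranda 2112.

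Mañé, R. (1977) Characterizations of AS diffeomorphisms. In: *Geometry and Topology*, Lecture Notes in Mathematics, **597**. Springer, 389–394.

Palis, J. and de Melo, W. (1982) *Geometric Theory of Dynamical Systems*. Springer.

Rivière, G. and Rotolo, M.T. (2025) Sobolev instability for perturbations of periodic transport equations. arXiv:2510.17350.

Schmidt, S. and Schulz, V. (2010) Shape derivatives for general objective functions and the incompressible Navier–Stokes equations. *Control and Cybernetics*, **39** (3).

Takanashi, S. (1985) Iterative three-dimensional transonic wing design using integral equations. *Journal of Aircraft*, **22**, 655–660.

Taylor, M.E. (1991) *Pseudodifferential Operators and Nonlinear PDE*. Birkhäuser.

Tobak, M. and Peake, D.J. (1982) Topology of three-dimensional separated flows. *Annu. Rev. Fluid Mech.*, **14**, 61–85.

Volpe, G. and Melnik, R.E. (1986) The design of transonic aerofoils by a well-posed inverse method. *Int. J. Numer. Methods Eng.*, **22**, 341–361.
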